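\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fil}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\g}{\gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\dist}{\mathrm{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title{Convergence of Riemannian Stochastic Gradient Descents: One Supermartingale And One Hitting Time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give one short proof of both of Wu's convergence theorems for Riemannian stochastic gradient descents with varying probability spaces. It needs no estimate on how the gradient changes from one iterate to the next. It also applies to $C^1$ retractions, and it gives mean square convergence for adaptive learning rates.
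\end{abstract}

\maketitle

\section{Background}\label{sec-background}

\subsection{The theorems of Bonnabel and Wu}
In \cite{Wu}, Wu extended Bonnabel's convergence theorem \cite[Theorem 2]{Bonnabel} to stochastic gradient descents that sample from a new probability space at each step. These descents move along a manifold by means of a retraction.

\begin{definition}[cf.\ {\cite[Definition 4.1.1]{AMS}}]\label{def-retraction}
A $C^1$ map $R:T\M\to\M$ is a retraction on the manifold $\M$ if its restriction $R_x$ to each tangent space $T_x\M$ sends $\mathbf{0}$ to $x$ and has the identity as its differential at $\mathbf{0}$.\footnote{Retractions are required to be $C^2$ in \cite{Bonnabel,Wu}. We will not need the second derivative.}
\end{definition}

Given a cost function $F$ on $\M$, the descent is $x_{t+1}=R_{x_t}(-a_th_t)$, where $a_t$ is the learning rate and $h_t$ is a bounded unbiased estimate of $\nabla F(x_t)$. Suppose that the iterates stay in a compact set. Bonnabel showed that, almost surely, $F(x_t)$ converges and $\|\nabla F(x_t)\|\to0$, provided that $F$ is $C^3$, the random inputs are independent and identically distributed, and the rates $a_t=\g_t$ are deterministic with
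\begin{equation}\label{eq-standard}
\sum_{t=0}^\infty\g_t=\infty \quad\text{and}\quad \sum_{t=0}^\infty\g_t^2<\infty.
\end{equation}
Wu replaced $C^3$ by a Lipschitz condition on $\nabla F$ and dropped the common distribution of the inputs \cite[Theorem 2.4]{Wu}. A second theorem \cite[Theorem 2.5]{Wu} treats the adaptive rates of Li and Orabona \cite{LO}. Varying batch sizes, batches without repetitions and stratified sampling are then special cases \cite[Corollaries 2.7, 2.9 and 2.11]{Wu}.

\subsection{Gradient estimates in earlier proofs}\label{subsec-earlier}
The proofs of these theorems all pass through the almost sure bound
\begin{equation}\label{eq-summable}
\sum_{t=0}^\infty a_t\|\nabla F(x_t)\|^2<\infty.
\end{equation}
By itself, this makes the gradient small only along a subsequence. To reach the whole sequence, they estimate the increments of $\|\nabla F(x_t)\|^2$.

Bonnabel expands $\|\nabla F\|^2$ to second order, compares $R$ with the exponential map and applies a quasi-martingale theorem for a second time. This expansion is not available under Wu's hypotheses. Following the Euclidean argument in \cite{LO}, Wu shows instead that the increments are $O(a_t)$ and applies a lemma on numerical series from \cite{AIS,Mairal}. On a manifold, this bound requires a comparison between the gradients of $F$ and $F\circ R_x$. The comparison is quoted from Yang, Xu and Wu \cite[Lemmas 2.11--2.15]{YXW}, who prove it using parallel transport and the differentiable dependence of solutions of differential equations on parameters.

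\subsection{Contributions}
We prove both of Wu's theorems in full, with the following simplifications.
\begin{enumerate}
\item We do not estimate the increments of the gradient. By \eqref{eq-summable}, a late iterate has only a short distance to travel before the gradient is next small. So the continuity of $\|\nabla F\|$ is enough. This removes the comparison lemma, the geometry behind it and the lemma on series.
\item A single supermartingale gives both \eqref{eq-summable} and the convergence of $F(x_t)$. No variance is computed, and mean square convergence follows from bounded convergence.
\item Deterministic and adaptive rates are covered by the same argument. As by-products, $R$ need only be $C^1$, and mean square convergence holds in the adaptive case too.
\end{enumerate}

Both of our tools are classical. The supermartingale is that of Robbins and Siegmund \cite{RS}, and a version of it appears in \cite{Bonnabel}. Following the iterates until the gradient first becomes small is a standard device for trust-region methods; see \cite[Theorem 6.4.6]{CGT} and, for manifolds, \cite{ABG}. It is a discrete relative of Barb\u{a}lat's lemma \cite{Barbalat}. Arguments of this kind have been combined with Lipschitz estimates to study Euclidean stochastic gradient descents in \cite{BT,LM,Orabona}. What we add is the observation that, in Wu's setting, applying this device to the distance between iterates makes the estimates of Subsection \ref{subsec-earlier} unnecessary.

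\section{Convergence Theorems}\label{sec-THM}

This section collects the hypotheses and the statements. All proofs are in Section \ref{sec-proofs}. Manifolds are finite dimensional, and we omit the base point from Riemannian inner products and norms.

\subsection{Retraction-dependent Lipschitz gradients}
For $\mathbf{u}\in T_x\M$, we regard the differential $dR_x|_{\mathbf{u}}$ as a linear map $T_x\M\to T_{R_x(\mathbf{u})}\M$ and write $\adj(dR_x|_{\mathbf{u}})$ for its adjoint.

\begin{definition}[{\cite[Definition 2.1]{Wu}}]\label{def-Lipschitz}
We say that $\nabla F$ is $R$-Lipschitz on $K\subset\M$ up to radius $A$ if, for some constant $C>0$,
\begin{equation}\label{eq-Lipschitz}
\|\adj(dR_x|_{\mathbf{u}})(\nabla F(R_x(\mathbf{u})))-\nabla F(x)\|\leq C\|\mathbf{u}\|
\end{equation}
whenever $x\in K$, $\mathbf{u}\in T_x\M$ and $\|\mathbf{u}\|\leq A$.
\end{definition}

\subsection{Wu's two theorems}
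Apart from the weaker regularity of $R$, the hypotheses are those of \cite[Assumptions 2.2 and 2.3]{Wu}.

\begin{assumption}\label{assumption-cost}
$R$ is a retraction on a connected Riemannian manifold $\M$, the set $K\subset\M$ is compact, and $A>0$. The function $F:\M\to\R$ is $C^1$, and $\nabla F$ is $R$-Lipschitz on $K$ up to radius $A$.
\end{assumption}

\begin{assumption}\label{assumption-random}
The random inputs $\omega_0,\omega_1,\dots$ are independent, and $\omega_t$ is drawn from a probability space $(\Omega_t,\fil_t,\mu_t)$. The maps $H_t:\M\times\Omega_t\to T\M$ have the following properties.
\begin{enumerate}
\item Either each $\Omega_t$ is finite and $\fil_t$ is its power set, or each $H_t$ is jointly measurable, where $\M$ and $T\M$ carry their Borel $\sigma$-algebras.
\item For all $t$ and all $x\in\M$, the map $H_t(x,\bullet)$ takes values in $T_x\M$, and $\int_{\Omega_t}H_t(x,\omega)\,d\mu_t(\omega)=\nabla F(x)$.
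\item $\|H_t(x,\omega)\|\leq A$ for all $t$, all $x\in K$ and all $\omega\in\Omega_t$.
\end{enumerate}
\end{assumption}

Starting from a fixed $x_0\in K$, learning rates $a_t$ generate the iterates
\begin{equation}\label{eq-update}
x_{t+1}=R_{x_t}(-a_th_t), \quad\text{where } h_t=H_t(x_t,\omega_t).
\end{equation}

\begin{theorem}[{\cite[Theorem 2.4]{Wu}}]\label{THM-deterministic}
Under Assumptions \ref{assumption-cost} and \ref{assumption-random}, run \eqref{eq-update} with deterministic rates $a_t=\g_t\in(0,1]$ satisfying \eqref{eq-standard}. If the iterates almost surely stay in $K$, then $F(x_t)$ has a finite limit almost surely, and $\|\nabla F(x_t)\|$ tends to $0$ almost surely and in mean square.
\end{theorem}

The almost sure assertions of the next theorem are \cite[Theorem 2.5]{Wu}.

\begin{theorem}\label{THM-adaptive}
Let $0<\ve\leq\frac12$, $\beta>0$ and $0<\alpha\leq\beta^{\frac12+\ve}$. Under Assumptions \ref{assumption-cost} and \ref{assumption-random}, run \eqref{eq-update} with the adaptive rates
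\[
a_t=\frac{\alpha}{\left(\beta+\sum_{k<t}\|h_k\|^2\right)^{\frac12+\ve}}.
\]
If the iterates almost surely stay in $K$, then all the conclusions of Theorem \ref{THM-deterministic} hold.
\end{theorem}

\subsection{General learning rates}
Both theorems are instances of the following statement.

\begin{proposition}\label{prop-general}
Under Assumptions \ref{assumption-cost} and \ref{assumption-random}, run \eqref{eq-update} with rates $a_t\in(0,1]$, where $a_0$ is a constant and each later $a_t$ is a Borel function of $h_0,\dots,h_{t-1}$. Suppose that there is a constant $B$ such that, almost surely, the iterates stay in $K$ and
\begin{equation}\label{eq-rates}
\sum_{t=0}^\infty a_t=\infty, \qquad \sum_{t=0}^\infty a_t^2\|h_t\|^2\leq B.
\end{equation}
Then all the conclusions of Theorem \ref{THM-deterministic} hold.
\end{proposition}

\section{Proofs}\label{sec-proofs}

Beyond basic calculus and measure theory, we use only Doob's convergence theorem: \emph{a supermartingale that is bounded below by a constant converges almost surely to a finite limit} \cite[Theorem 4.2.12]{Durrett}.

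\subsection{The proof of Proposition \ref{prop-general}}
Let $\dist$ be the Riemannian distance on $\M$, and put
\[
f(x)=\|\nabla F(x)\|^2.
\]
Since $F$ is $C^1$ and $K$ is compact, $f$ is bounded and uniformly continuous on $K$.

\begin{lemma}\label{lemma-step}
There are constants $C$ and $L$ such that, for $x\in K$ and $\mathbf{v}\in T_x\M$ with $\|\mathbf{v}\|\leq A$,
\begin{align}
\dist(x,R_x(\mathbf{v}))&\leq L\|\mathbf{v}\|, \label{eq-distance}\\
F(R_x(\mathbf{v}))&\leq F(x)+\langle\nabla F(x),\mathbf{v}\rangle+\frac C2\|\mathbf{v}\|^2. \label{eq-descent}
\end{align}
\end{lemma}

\begin{proof}
Take $C$ from \eqref{eq-Lipschitz}, and let $L$ be the maximum of the operator norm of $dR_x|_{\mathbf{u}}$ over the compact set $\{(x,\mathbf{u})\in T\M \mid x\in K,\ \|\mathbf{u}\|\leq A\}$. The curve $c(s)=R_x(s\mathbf{v})$, $0\leq s\leq1$, joins $x$ to $R_x(\mathbf{v})$ and has velocity $c'(s)=dR_x|_{s\mathbf{v}}(\mathbf{v})$. Hence $\|c'(s)\|\leq L\|\mathbf{v}\|$ and
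\[
(F\circ c)'(s)=\langle\adj(dR_x|_{s\mathbf{v}})(\nabla F(c(s))),\mathbf{v}\rangle\leq\langle\nabla F(x),\mathbf{v}\rangle+Cs\|\mathbf{v}\|^2.
\]
Integrate these two inequalities over $[0,1]$.
\end{proof}

Since $\|a_th_t\|\leq A$, Lemma \ref{lemma-step} applies to every step of \eqref{eq-update}.

\begin{lemma}\label{lemma-supermartingale}
Almost surely, $\sum_{t=0}^\infty a_tf(x_t)<\infty$ and $F(x_t)$ converges.
\end{lemma}

\begin{proof}
Let $\G_t$ be the $\sigma$-algebra generated by $\omega_0,\dots,\omega_{t-1}$. Then $x_t$, $a_t$ and $h_0,\dots,h_{t-1}$ are $\G_t$-measurable. This is automatic for finite sample spaces, and follows from \eqref{eq-update} by induction when the $H_t$ are jointly measurable. As $\omega_t$ is independent of $\G_t$,
\begin{equation}\label{eq-unbiased}
\E\big(\langle\nabla F(x_t),h_t\rangle \mid \G_t\big)=\int_{\Omega_t}\langle\nabla F(x_t),H_t(x_t,\omega)\rangle\,d\mu_t(\omega)=f(x_t).
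\end{equation}
For each $t$, the random variable
\begin{equation}\label{eq-X}
X_t=F(x_t)+\sum_{k<t}a_kf(x_k)-\frac C2\sum_{k<t}a_k^2\|h_k\|^2
\end{equation}
is $\G_t$-measurable and essentially bounded. By \eqref{eq-descent},
\[
X_{t+1}-X_t\leq a_t\big(f(x_t)-\langle\nabla F(x_t),h_t\rangle\big),
\]
so $\{X_t\}$ is a supermartingale by \eqref{eq-unbiased}. It is bounded below by $\min_KF-CB/2$, and therefore converges almost surely to a finite limit. In \eqref{eq-X}, both $F(x_t)$ and the second sum are bounded in $t$. So, almost surely, the first sum is bounded too. Both sums are nondecreasing, so they converge, and then so does $F(x_t)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-general}]
Fix an outcome for which the iterates stay in $K$, $\sum a_k=\infty$ and $\sum a_kf(x_k)<\infty$. By Lemma \ref{lemma-supermartingale}, almost every outcome qualifies. Let $\delta>0$. Comparing the two series shows that $f(x_k)\leq\delta$ for infinitely many $k$. Let $\tau(t)$ be the first such $k\geq t$. Then $f(x_k)>\delta$ for $t\leq k<\tau(t)$, so \eqref{eq-distance} gives
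\[
\dist(x_t,x_{\tau(t)})\leq LA\sum_{t\leq k<\tau(t)}a_k\leq\frac{LA}{\delta}\sum_{k\geq t}a_kf(x_k)\longrightarrow0 \quad\text{as } t\to\infty.
\]
Since $f$ is uniformly continuous on $K$ and $f(x_{\tau(t)})\leq\delta$, it follows that $\limsup_{t\to\infty}f(x_t)\leq\delta$. As $\delta$ is arbitrary, $f(x_t)\to0$.

Thus $\|\nabla F(x_t)\|\to0$ almost surely. Since $f$ is bounded on $K$, bounded convergence gives $\E(\|\nabla F(x_t)\|^2)\to0$. The almost sure convergence of $F(x_t)$ is part of Lemma \ref{lemma-supermartingale}.
\end{proof}

\subsection{The proofs of Theorems \ref{THM-deterministic} and \ref{THM-adaptive}}
It remains to check that the two kinds of rates meet the hypotheses of Proposition \ref{prop-general}.

\begin{proof}[Proof of Theorem \ref{THM-deterministic}]
The rates are constants in $(0,1]$, and \eqref{eq-rates} holds with $B=A^2\sum_{t=0}^\infty\g_t^2$.
\end{proof}

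\begin{proof}[Proof of Theorem \ref{THM-adaptive}]
We compare a sum with an integral, as in \cite[Lemma 2]{LO}. Put $p=\frac12+\ve\in(\frac12,1]$ and $S_t=\beta+\sum_{k<t}\|h_k\|^2$, so that $a_t=\alpha S_t^{-p}$ is a continuous function of $h_0,\dots,h_{t-1}$. From $\beta\leq S_t\leq\beta+tA^2$ and $p\leq1$ we get $0<a_t\leq\alpha\beta^{-p}\leq1$ and $\sum a_t=\infty$. With $q=1+A^2/\beta$ we have $S_{t+1}\leq qS_t$, so $1/S_t\leq q/u$ for $u\in[S_t,S_{t+1}]$. Hence
\[
\sum_{t=0}^\infty a_t^2\|h_t\|^2=\alpha^2\sum_{t=0}^\infty\frac{S_{t+1}-S_t}{S_t^{2p}}\leq\alpha^2\int_\beta^\infty\Big(\frac qu\Big)^{2p}du.
\]
The right-hand side is a finite constant because $2p>1$, and we take it as $B$.
\end{proof}

\begin{remark}
Condition \eqref{eq-Lipschitz} was used only to obtain \eqref{eq-descent}. So both theorems remain true for every $C^1$ cost function satisfying this one-sided inequality. In that generality, the Lipschitz estimate on $\|\nabla F\|^2$ used in the earlier proofs can fail. For example, take $\M=\R$ and $R_x(v)=x+v$. The $C^1$ function $F(x)=x-|x|^{3/2}$ is concave and so satisfies \eqref{eq-descent}, but $(F')^2$ is not Lipschitz near $0$.
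\end{remark}

\end{document}
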